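\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\newcommand{\IF}{\ \hbox{\tt :-}\ }
\newcommand{\ap}{\mathrel{\#}}
\newcommand{\und}{\hbox{\tt u}}
\newcommand{\V}[1]{\mathbf{#1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Eq}{\mathit{Eq}}
\newcommand{\Ch}{\mathit{Ch}}
\newcommand{\Site}{\mathit{Site}}
\newcommand{\sw}{\mathit{sw}}
\newcommand{\Sol}{\mathrm{Sol}}
\newcommand{\wf}{\mathrm{wf}}
\newcommand{\la}{\mathrm{la}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\CSP}{\mathrm{CSP}}
\newcommand{\VCSP}{\mathrm{VCSP}}

\title{Complexity Dichotomies for Finite-Valued Functional\\ Answer Set Templates with Choice and Equality}
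\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We classify the complexity of answer set programs with partial evaluable functions that are built by instantiating a fixed finite set of templates. A template is a non-disjunctive program whose functions are unary, are not nested, and take values in a fixed finite set. Default negation and positive recursion are unrestricted. We assume that the templates include a choice rule for each function and a constraint stating that two objects have the same function values. Under these assumptions, the existence of an equilibrium model is in P or NP-complete, according to a decidable algebraic criterion. This extends the dichotomy of Bulatov and Zhuk, on which we rely, from constraint satisfaction to nonmonotonic functions. Under the same assumptions, optimisation with a fixed set of cost functions is polynomial or NP-hard, and counting is polynomial or \#P-complete. The main step shows that, whenever the criterion holds, consistency is decided by alternating classical look-ahead with the deletion of unfounded values.
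\end{abstract}

\noindent{\bf Keywords:} Answer Set Programming, Equilibrium Logic, Partial Functions, Constraint Satisfaction, Dichotomy Theorems.

\section{Introduction}
\label{sec:intro}

Answer Set Programming (ASP)~\cite{GL88} and constraint satisfaction are two declarative ways of describing a search problem, and they meet in the use of \emph{evaluable functions}. With the total functions of Lin and Wang~\cite{LW08}, a ground functional term behaves as a variable of a Constraint Satisfaction Problem (CSP): it may take any value that the rules do not exclude. With the partial functions of Cabalar~\cite{Cab11}, a value has to be \emph{derived}. This is what makes default values and inertia expressible, and~\cite{Cab11} singles it out as the essential difference between the two languages. That paper leaves as future work the conversion of its programs into CSPs by means of loop formulas. Its semantics has recently been implemented on top of {\tt clingo}~\cite{CFGHP26}.

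On the constraint side, the border between easy and hard problems is known exactly. Confirming a conjecture of Feder and Vardi~\cite{FV98}, Bulatov~\cite{Bul17} and Zhuk~\cite{Zhu20} proved that every finite set of relations on a finite domain yields a CSP that is in P or NP-complete. The answer depends on the operations that preserve the relations. Similar theorems hold for optimisation~\cite{KO15,KKR17} and counting~\cite{Bul13,DR13}. In this paper we ask whether this theory survives when values must be derived.

There is a good reason for doubt. The equilibrium models of a program are not the intersection of the equilibrium models of its parts, and Truszczy\'nski~\cite{Tru11} remarked that classifications based on relations therefore seem of little help in ASP. The usual translations do not close the gap. Loop formulas~\cite{LZ04} have unbounded arity and may be exponentially many~\cite{LR06}, whereas a numbering of derivation steps needs a domain that grows with the program.

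We show that the three dichotomies do carry over. We consider programs assembled from a finite set of non-disjunctive \emph{templates}, with unary, unnested functions and a fixed finite set of values. We assume that the templates provide two things that every CSP has at no cost: free choice of a value and equality constraints. The criterion for consistency is then the same as for CSPs, applied to sets of equilibrium models. Hardness follows easily from the known results, so the main work is the algorithm. It rests on the following fact (Theorem~\ref{th:complete}). Suppose that a nonempty set of classical models is closed under a suitable operation, and that every value occurring in it can be derived when \emph{each step of the derivation may use a different model of the set}. Then a single model of the set derives all of its own values.

Section~\ref{sec:mot} gives an example in which the complexity depends on positive loops alone. Section~\ref{sec:temp} defines templates and states the dichotomies. Section~\ref{sec:csp} recalls the results on CSPs that we use. Section~\ref{sec:prop} presents the algorithm and the theorem behind it. Related work and conclusions follow in Sections~\ref{sec:rel} and~\ref{sec:conc}, and the proofs are in the appendix.

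\section{A Motivating Example}
\label{sec:mot}

\begin{example}\label{ex:sites}
Each site in a power network has a switch with positions $0$ and $1$. A site of type $a\in\{0,1\}$ runs on its own generator when its switch is at $a$. In the other position, it must draw power from a neighbour that is already powered.
\end{example}

We use a function $\sw(X)$ that is defined when site $X$ is powered. For a site $X$ of type $a$ with neighbour $Y$ we write the two rules $\Site_a(X,Y)$:
\begin{align*}
\sw(X):=a &\IF \neg(\sw(X)\ap a)\\
\sw(X):=1-a &\IF \sw(Y)=\sw(Y)\wedge\neg(\sw(X)\ap 1-a)
\end{align*}
As in~\cite{Cab11}, the atom $t\ap t'$ says that both terms are defined and different, and $t=t$ says that $t$ is defined. The first rule makes $a$ a default value. The second offers the other value when the neighbour is powered.

Take a ring of three sites of type $1$. Every setting of the switches is a classical model, and every value in it is supported by some rule. However, the setting $000$ is supported only in a circle. The equilibrium models are therefore the models of a positive clause with three literals. In the same way, a ring of type $0$ expresses a negative clause. If switches can be coupled by equality constraints, the two types together make consistency NP-complete. Neither the classical models nor the supported models reveal this.

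If all sites are of type $1$, the pointwise maximum of equilibrium models is again an equilibrium model, whatever the network. Our results say that a closure property of this kind always leads to a polynomial algorithm, even when the operation has nothing to do with an order.

\section{Templates and Stable Polymorphisms}
\label{sec:temp}

\subsection{Programs and their equilibrium models}

We fix a finite nonempty set $D$ of \emph{values} and a finite nonempty set $\F$ of unary evaluable functions. Variables range over \emph{objects}, which are constants outside $D$. A \emph{term} is a value or an expression $g(X)$ with $g\in\F$. An \emph{atom} has the form $t=t'$ or $t\ap t'$. A \emph{literal} is an atom (a \emph{positive} literal) or an atom preceded by $\neg$ or $\neg\neg$. A \emph{rule} has one of the forms
\[
\bot\IF\beta \qquad\qquad g(X):=t\IF\beta
\]
where $\beta$ is a conjunction of literals. Thanks to double negation, these forms also cover the choice heads of~\cite{Cab11} whose choice variable ranges over $D$.

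\begin{definition}[Template]
A \emph{template} $\Theta(X_1,\dots,X_k)$, with $k\ge1$, is a finite set of rules whose variables are among $X_1,\dots,X_k$. A \emph{block} is an instance $\Theta(x_1,\dots,x_k)$, where the objects $x_i$ need not be distinct. Given a set $\Gamma$ of templates, a \emph{$\Gamma$-program} is a finite nonempty set of blocks of templates in $\Gamma$.
\end{definition}

Programs are given to algorithms as lists of blocks. We call the ground terms $g(x)$, for $g\in\F$, the \emph{cells} of object $x$. The contents of these cells form a \emph{profile}, that is, an element of
\[
A=(D\cup\{\und\})^{\F}
\]
where $\und$ means undefined. A \emph{state} of a program $P$ maps each object of $P$ to a profile. We write $s'\preceq s$ when $s'$ results from $s$ by making some cells undefined.

The semantics is that of~\cite{Cab11}. For $s'\preceq s$, the atom $t=t'$ (resp.\ $t\ap t'$) holds in $\langle s',s\rangle$ when both terms are defined in $s'$ and have equal (resp.\ different) values. Literals with negation are evaluated classically in $s$. The two forms of rule stand for $\beta\to\bot$ and $\beta\wedge t=t\to g(x)=t$. The pair $\langle s',s\rangle$ satisfies a rule when this implication holds, as a material implication, both in $\langle s',s\rangle$ and in $\langle s,s\rangle$. A state $s$ is a \emph{classical model} of $P$ if $\langle s,s\rangle$ satisfies all rules of $P$. It is an \emph{equilibrium model} if, in addition, no $\langle s',s\rangle$ with $s'\preceq s$ and $s'\ne s$ satisfies them.

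\begin{definition}[Justification, unfounded set]
Let $B$ be a block, $\tau$ an assignment of profiles to its objects, and $p$ a cell of one of these objects. A set $J$ of cells is a \emph{justification} of $p$ in $B$ under $\tau$ in two cases:
\begin{enumerate}
\item $p$ is undefined in $\tau$ and $J=\emptyset$;
\item $B$ has a rule $p:=t\IF\beta$ such that $\beta$ holds and $t$ is defined in $\tau$, and $J$ is the set of cells that occur in $t$ or in a positive literal of $\beta$.
\end{enumerate}
A justification under a state $s$ is a justification in some block under the restriction of $s$. A set $U$ of cells is \emph{unfounded} under $s$ if every justification of every $p\in U$ intersects $U$.
\end{definition}

The familiar characterisation of stable models takes the following form.

\begin{proposition}\label{prop:unf}
For a classical model $s$, the following are equivalent:
\begin{enumerate}
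\item[\rm(i)] $s$ is an equilibrium model;
\item[\rm(ii)] no nonempty set is unfounded under $s$;
\item[\rm(iii)] the cells can be numbered so that each one has a justification under $s$ consisting of cells with smaller numbers.
\end{enumerate}
\end{proposition}

\begin{definition}[Standard set of templates]
The \emph{choice template} $\Ch_g(X)$ consists of the rules $g(X):=d\IF\neg\neg(g(X)=d)$ for all $d\in D$. The \emph{equality template} $\Eq(X,Y)$ consists of the constraints
\[
\bot\IF g(X)=g(X)\wedge\neg(g(X)=g(Y))\qquad
\bot\IF g(Y)=g(Y)\wedge\neg(g(X)=g(Y))
\]
for all $g\in\F$. A set of templates is \emph{standard} if it is finite and contains $\Eq$ and every $\Ch_g$.
\end{definition}

The block $\Ch_g(x)$ is the excluded middle axiom for one cell, and lets that cell behave classically. The block $\Eq(x,y)$ requires $x$ and $y$ to have the same profile, but derives nothing.

Templates can also be read as a fixed program with variables. Guard all rules of $\Theta$ with an input atom $r_\Theta(X_1,\dots,X_k)$. A $\Gamma$-program then amounts to a set of input facts, and our results describe data complexity. When $|D|=1$, the functions are just unary predicates, so the results include guarded monadic programs in ordinary ASP with the same choice and equality rules.

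\subsection{The dichotomies}

An operation $h:A^m\to A$ acts on tuples of profiles, and on states, componentwise. It \emph{preserves} a set of tuples or states if the set is closed under this action. It is \emph{idempotent} if $h(a,\dots,a)=a$ for all $a$, and \emph{cyclic} if $m\ge2$ and $h(a_1,\dots,a_m)=h(a_2,\dots,a_m,a_1)$ for all arguments. A ternary operation is \emph{Mal'tsev} if $h(a,b,b)=h(b,b,a)=a$ for all $a,b$.

\begin{definition}[Stable polymorphism]
An operation on $A$ is a \emph{stable polymorphism} of $\Gamma$ if it preserves the set of equilibrium models of every $\Gamma$-program.
\end{definition}

Stable polymorphisms include the projections and are closed under composition. After ordering the objects of a program $P$, its equilibrium models form a relation $R_P$ on $A$. Although the definition mentions infinitely many such relations, finitely many suffice for each arity.

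\begin{lemma}\label{lem:finite}
Let $\Gamma$ be finite, and let $\Delta_n$ be the finite set of relations $R_P$ of the $\Gamma$-programs with at most $|A|^n2^{|\F|}$ objects. An operation of arity at most $n$ is a stable polymorphism of $\Gamma$ iff it preserves all relations in $\Delta_n$.
\end{lemma}

From now on, $\ell$ is a fixed prime greater than $|A|$.

\begin{theorem}[Consistency]\label{th:exist}
Let $\Gamma$ be standard. If $\Gamma$ has a cyclic stable polymorphism of arity $\ell$, then one can decide in polynomial time whether a $\Gamma$-program has an equilibrium model, and find one if so. Otherwise, the decision problem is NP-complete. Given $\Gamma$, it is decidable which case holds.
\end{theorem}

Weak constraints are represented by \emph{cost functions} $w:A^r\to\mathbb{Q}$. Given a list of expressions $w(x_1,\dots,x_r)$ over the objects of a program, the \emph{cost} of a state is the sum of their values.

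\begin{theorem}[Optimisation]\label{th:opt}
Let $\Gamma$ be standard and let $W$ be a finite set of cost functions. Consider the problem of finding an equilibrium model of minimum cost, or reporting that there is none, given a $\Gamma$-program and a list of expressions from $W$. This problem is solvable in polynomial time or is NP-hard.
\end{theorem}

\begin{theorem}[Counting]\label{th:count}
Let $\Gamma$ be standard. Counting the equilibrium models of a $\Gamma$-program is possible in polynomial time or is \#P-complete under Turing reductions.
\end{theorem}

When $\F$ has one element and all templates other than choice consist of constraints, Theorem~\ref{th:exist} amounts to the CSP dichotomy. The next example is a tractable case that mixes recursion with linear equations.

\begin{example}
Let $D=\{0,1\}$ and $\F=\{\sw,g\}$. Take the standard templates, $\Site_1$, and the constraint that $\sw(X)$ is $0$. For each $b\in D$, add the template $g(X):=b\IF\sw(Y)=1\wedge\neg\neg(g(X)=b)$ and the constraint that $g(X),g(Y),g(Z)$ are defined and add up to $b$ modulo $2$.

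For any odd arity, take the maximum on $\sw$, with $\und<0<1$, and the sum modulo $2$ on $g$, with result $\und$ if some argument is $\und$. This operation preserves classical models. A derivation of $\sw(x)$ in one argument yields a derivation in the result. The sum of an odd number of bits equals one of them, so a defined $g(x)$ inherits a justification too. Hence the operation is a stable polymorphism.
\end{example}

The hardness part of Theorem~\ref{th:exist} needs $\Eq$. The set $\{\Site_0,\Site_1,\Ch_{\sw}\}$ has no cyclic stable polymorphism, because the only operations on $\{0,1\}$ that preserve both kinds of ternary clause are the projections. Yet each of its programs has an equilibrium model, obtained by giving every site one of its default values. On the other hand, choice is not always needed.

\begin{proposition}\label{prop:one}
If $|\F|=1$, Theorems~\ref{th:exist} and~\ref{th:count} hold for every finite $\Gamma$ that contains $\Eq$.
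\end{proposition}

This is the purely ground setting, in which the placeholders of a template stand for arbitrary evaluable constants.

\section{Results from Constraint Satisfaction}
\label{sec:csp}

Let $\Delta$ be a finite set of relations on a set with fewer than $\ell$ elements. An instance of $\CSP(\Delta)$ is a conjunction of atoms over $\Delta$, and the question is whether it has a solution. The problem $\#\CSP(\Delta)$ asks for the number of solutions. For a finite set $W$ of cost functions, $\VCSP(\Delta,W)$ asks for the least cost of a solution, where the cost is a given sum of expressions from $W$.

A \emph{polymorphism} of $\Delta$ is an operation that preserves all its relations. A probability distribution $\omega$ on $n$-ary operations \emph{improves} a function $w$ if, for all arguments $\V{a}_1,\dots,\V{a}_n$ of $w$,
\[
\sum_f\omega(f)\,w\big(f(\V{a}_1,\dots,\V{a}_n)\big)\ \le\ \frac1n\sum_{i=1}^n w(\V{a}_i).
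\]
A \emph{fractional polymorphism} of $(\Delta,W)$ is a distribution on polymorphisms of $\Delta$, all of one arity, that improves every member of $W$. We use the following published results. The first two incorporate the usual reduction to a core; see~\cite{BKW17,KKR17}.

\begin{fact}\label{fact:csp}
If $\Delta$ has an idempotent cyclic polymorphism~\cite{Bul17,Zhu20} or a Mal'tsev polymorphism~\cite{BD06}, then $\CSP(\Delta)$ is in P. If $\Delta$ has no cyclic polymorphism of arity $\ell$, then $\CSP(\Delta)$ is NP-complete~\cite{BJK05,BK12}.
\end{fact}

\begin{fact}[\cite{KO15,KKR17}, with \cite{Bul17,Zhu20}]\label{fact:vcsp}
If $(\Delta,W)$ has a fractional polymorphism supported on idempotent cyclic operations, then $\VCSP(\Delta,W)$ is solvable in polynomial time. For any $(\Delta,W)$, either $\VCSP(\Delta,W)$ is NP-hard or there are
\begin{enumerate}
\item a map $e$, in the support of a unary fractional polymorphism, that is the identity on its range $A'$; and
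\item a fractional polymorphism of the restriction of $(\Delta,W)$ to $A'$ that is supported on idempotent cyclic operations of arity $\ell$.
\end{enumerate}
\end{fact}

\begin{fact}\label{fact:count}
$\#\CSP(\Delta)$ is solvable in polynomial time or is \#P-complete~\cite{Bul13,DR13}. It is \#P-complete if $\Delta$ has no Mal'tsev polymorphism. If the relations in a finite set $\Delta'$ are definable from $\Delta$ by primitive positive formulas, then $\#\CSP(\Delta')$ is Turing reducible to $\#\CSP(\Delta)$~\cite{BD07}. A nonempty relation is so definable from a possibly infinite set of relations iff it is preserved by all polymorphisms of that set~\cite{Gei68}.
\end{fact}

All our hardness results come from one translation.

\begin{lemma}\label{lem:hard}
Let $\Gamma$ be standard and let $\Delta$ be a finite set of relations $R_P$ of $\Gamma$-programs. Any instance of $\CSP(\Delta)$ can be translated in polynomial time into a $\Gamma$-program whose objects include the variables of the instance. Restriction to these variables is a bijection from the equilibrium models to the solutions.
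\end{lemma}

The converse direction is harder. The relation $R_P$ of an input program is not presented as a conjunction of small relations, so Fact~\ref{fact:csp} does not apply to it.

\section{Propagation without Loop Formulas}
\label{sec:prop}

\subsection{The algorithm}

A \emph{table} $T$ for a program $P$ gives, for each block $B$, a set $T_B$ of \emph{rows}. A row assigns profiles to the objects of $B$. We write $\Sol(T)$ for the set of states whose restriction to each $B$ belongs to $T_B$. Thus, a table is a CSP instance with one variable per object and one constraint per block. An operation preserves $T$ if it preserves every $T_B$.

\begin{definition}[Well-founded table]\label{def:wf}
A table $T$ is \emph{well-founded} if:
\begin{enumerate}
\item[\rm(i)] every row of $T_B$ is a classical model of $B$;
\item[\rm(ii)] for each object $x$, the set $A_x=\{\tau(x)\mid\tau\in T_B\}$ is the same for all blocks $B$ containing $x$;
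\item[\rm(iii)] the pairs $(p,a)$, with $p$ a cell of an object $x$ and $a\in A_x$, can be given natural numbers $\rk(p,a)$ with the following property. For each pair there are a block $B$, a row $\tau\in T_B$ with $\tau(x)=a$, and a justification $J$ of $p$ in $B$ under $\tau$, such that $\rk(g(y),\tau(y))<\rk(p,a)$ for all $g(y)\in J$.
\end{enumerate}
A set $S$ of states is \emph{well-founded} if the restrictions of its members to the blocks form a well-founded table.
\end{definition}

Condition (iii) is weak, since the rows used along one derivation may be incompatible with each other.

\begin{lemma}\label{lem:wf}
Let $\Gamma$ be finite. Every table $T$ for a $\Gamma$-program has a largest well-founded subtable $\wf(T)$, which is computable in polynomial time. Every equilibrium model in $\Sol(T)$ belongs to $\Sol(\wf(T))$. Every stable polymorphism that preserves $T$ also preserves $\wf(T)$.
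\end{lemma}

The second operator is classical \emph{look-ahead}: the table $\la(T)$ keeps the rows that extend to a member of $\Sol(T)$. It has the same solutions as $T$, and is preserved by every operation that preserves $T$. Suppose that $T$ is preserved by a fixed Mal'tsev or idempotent cyclic operation. Then $\la(T)$ is computable in polynomial time, with one CSP call per row. Indeed, the relations involved are the sets $T_B$ and singletons, which have bounded arity and are preserved by that operation, so Fact~\ref{fact:csp} applies.

The algorithm applies $\wf$ and $\la$ alternately until no row is deleted. We call the result $T^*$. The number of rounds is linear in the number of blocks. By Lemma~\ref{lem:wf}, the set $\Sol(T^*)$ is well-founded, contains all equilibrium models in $\Sol(T)$, and is preserved by the stable polymorphisms that preserve $T$. Our main technical result says that nothing more has to be done.

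\begin{theorem}[Completeness of propagation]\label{th:complete}
Let $\Gamma$ be standard and let $S$ be a nonempty well-founded set of states of a $\Gamma$-program.
\begin{enumerate}
\item[\rm(a)] Let $\omega$ be a distribution on $n$-ary cyclic stable polymorphisms that preserve $S$ and are idempotent on $S$. If $\omega$ improves $w:S\to\mathbb{Q}$, then the minimum of $w$ on $S$ is attained at an equilibrium model.
\item[\rm(b)] If a Mal'tsev stable polymorphism preserves $S$, then every member of $S$ is an equilibrium model.
\end{enumerate}
\end{theorem}

Taking a single operation and $w=0$ in (a) shows that $S$ contains an equilibrium model. Part (b), applied to the table with all rows, gives an exact conversion into a CSP.

\begin{corollary}\label{cor:exact}
Let $\Gamma$ be standard and have a Mal'tsev stable polymorphism. Every $\Gamma$-program can be converted in polynomial time into a CSP instance, with one variable per object and one constraint per block, whose solutions are exactly its equilibrium models.
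\end{corollary}

\subsection{Why propagation is complete}

The proof of Theorem~\ref{th:complete} uses two lemmas. We call a tuple of states $\V{c}=(c_1,\dots,c_m)$ a \emph{column}. We write $\V{c}(x)$ for $(c_1(x),\dots,c_m(x))$, and $\V{c}[j/s]$ for the result of replacing $c_j$ by $s$. The first lemma traces an unfounded set back from the results of an operation to one of its arguments, coherently over a family of columns.

\begin{lemma}\label{lem:glue}
Let $\Gamma$ be standard, $S$ a well-founded set of states of a $\Gamma$-program $P$, and $h$ an $m$-ary stable polymorphism. Let $\C\subseteq S^m$ be nonempty, and let $U$ be a nonempty set of cells that is unfounded under $h(\V{c})$ for all $\V{c}\in\C$. Then there are an index $j$ and sets $Z(\V{c})\subseteq U$ for $\V{c}\in\C$, not all empty, such that:
\begin{enumerate}
\item[\rm(a)] $Z(\V{c})$ is unfounded under $c_j$;
\item[\rm(b)] if $\V{c}(x)=\V{c}'(x)$, then $Z(\V{c})$ and $Z(\V{c}')$ contain the same cells of $x$.
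\end{enumerate}
\end{lemma}

The second lemma does not mention programs. It selects the part of $S$ in which the equilibrium models will be found.

\begin{lemma}\label{lem:stat}
Let $S$ be a finite nonempty set, and let $\omega$ be a distribution on idempotent cyclic $n$-ary operations on $S$ that improves $w:S\to\mathbb{Q}$. There is a distribution $\rho$ on $S$, with support $S_0$, such that:
\begin{enumerate}
\item[\rm(a)] if $f\sim\omega$ and $s_1,\dots,s_n\sim\rho$ are independent, then $f(s_1,\dots,s_n)\sim\rho$;
\item[\rm(b)] $w$ attains its minimum over $S$ at a member of $S_0$;
\item[\rm(c)] for each $s\in S_0$ there are an operation $h$ of some arity $m$ and a tuple $\V{c}\in S_0^m$ such that $h(\V{c})=s$ and $h(\V{c}[j/s'])\in S_0$ for all $j\le m$ and all $s'\in S$. Here $h$ is the identity or a composition of operations in the support of $\omega$.
\end{enumerate}
\end{lemma}

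We then show that every member of $S_0$ is an equilibrium model. If not, take a smallest nonempty set $U$ that is unfounded under some member of $S_0$, and call two states adjacent when they agree on an object with a cell in $U$. An eigenvalue argument, based on Lemma~\ref{lem:stat}(a), shows that $U$ is unfounded throughout some connected component of $S_0$. Lemma~\ref{lem:stat}(c) then lets us bring the derivations available in $S$ to bear on that component, one argument at a time, which gives a contradiction. The distribution $\rho$ is needed only in the proof; the algorithm never computes it.

\section{Related Work}
\label{sec:rel}

The closest classification in ASP is that of Truszczy\'nski~\cite{Tru11}, who proves a P, NP-complete, $\Sigma^p_2$-complete trichotomy for classes of propositional programs defined by the numbers of head, positive and negative literals in a rule. It covers disjunction and assumes neither choice nor equality, so neither result contains the other. Our classes may use any finite set of values and may combine any rules into one template, which is why they contain all finite-domain CSPs. Classifications in the style of Schaefer~\cite{Sch78} exist for other nonmonotonic problems, among them minimal satisfiability~\cite{KK03}, default logic~\cite{CHS07} and abduction~\cite{NZ08}. Nordh and Jonsson~\cite{NJ04} apply polymorphisms to circumscription, also beyond the Boolean domain. Monadic disjunctive Datalog without negation is related to CSPs in~\cite{BCLW14}. We know of no published dichotomy for stable models over arbitrary finite domains.

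Both operators of our algorithm have familiar ancestors. The operator $\wf$ combines arc consistency with the removal of unfounded sets~\cite{VRS91}, and {\tt smodels}~\cite{SNS02} already alternates such removal with a weaker form of look-ahead. The new point is the completeness theorem. The condition that a cell has some justification is an unbounded disjunction, and tractable disjunctive constraints are studied in~\cite{BJR02}, though without foundedness.

Several ideas in the proofs come from elsewhere. The power program in the proof of Lemma~\ref{lem:wf} adapts the usual power construction of CSP theory~\cite{BKW17}. Lemma~\ref{lem:stat}(c) is a weak form of the absorption of Barto and Kozik~\cite{BK12}. Iterated polymorphisms with independent random arguments were analysed by Kun and Szegedy~\cite{KS16} and by Brown-Cohen and Raghavendra~\cite{BR16}. We obtain $\rho$ as a limit of perturbed fixed points, which is the way saturated rest points are found in population dynamics~\cite{HS98}.

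\section{Conclusions}
\label{sec:conc}

For finite-valued, non-disjunctive templates with choice and equality, the dichotomies for constraint satisfaction, optimisation and counting remain true when function values have to be derived. This also settles, for these classes, when the loop formulas proposed in~\cite{Cab11} can be avoided in testing consistency by our form of propagation. Either the problem is NP-complete, or a polynomial number of deletions from the tables of the blocks is enough.

The results do not cover nested terms or sets of values that grow with the input, so the Hamiltonian cycle program of~\cite{Cab11} is outside their scope. Nor do they cover disjunctive heads, for which the numbering in Proposition~\ref{prop:unf} is not available. We also leave open whether the choice templates can be dropped when there are several functions.

\section*{Appendix. Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:unf}]
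Let $s'$ result from $s$ by making a set $U$ of defined cells undefined. An atom holds in $\langle s',s\rangle$ iff it holds in $s$ and has no cell in $U$. The other literals depend only on $s$. Since $s$ is a classical model, it follows that $\langle s',s\rangle$ satisfies the program iff $U$ is unfounded. An unfounded set contains no undefined cell, so (i) and (ii) are equivalent.

Assume (ii) and number the cells one at a time. As long as some cells have no number, they do not form an unfounded set, so one of them has a justification made of numbered cells. This gives (iii). Conversely, under (iii), the cell with the least number in a nonempty set has a justification disjoint from that set.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:finite}]
One direction is immediate. For the other, let $s_1,\dots,s_m$, with $m\le n$, be equilibrium models of $P$ such that $s=h(s_1,\dots,s_m)$ is not one. If $s$ is a classical model, let $U$ be a nonempty unfounded set under $s$. Otherwise let $U=\emptyset$. Identify two objects when they agree on the tuple $(s_1(x),\dots,s_m(x))$ and on the set $\{g\mid g(x)\in U\}$. The result is a $\Gamma$-program $P'$ with at most $|A|^n2^{|\F|}$ objects.

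The states $s_i$ and $s$ induce states of $P'$. Each induced state is a classical model iff the original is, and its justifications are the images of the original ones. The preimage of an unfounded set is therefore unfounded, so each $s_i$ induces an equilibrium model. Since $U$ is the preimage of its image, that image is unfounded under the state induced by $s$. Hence this state is not an equilibrium model, and $h$ does not preserve $R_{P'}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
For each variable $v$, take the blocks $\Ch_g(v)$ for all $g\in\F$. For each atom $R_P(v_1,\dots,v_r)$, take a copy of $P$ on fresh objects $x_1,\dots,x_r$, together with the blocks $\Eq(x_i,v_i)$. All cells of a variable have the empty justification, and $\Eq$ justifies no defined cell. By Proposition~\ref{prop:unf}, a state is an equilibrium model iff it satisfies the equalities and restricts to an equilibrium model of each copy.
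\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:wf}]
Repeat the following deletions while any applies.
\begin{enumerate}
\item Delete a row that is not a classical model of its block.
\item Delete a row $\tau$ if, for some object $x$, another block containing $x$ has no row that gives $x$ the profile $\tau(x)$.
\item Compute by forward chaining the least set $L$ of pairs with this property: whenever a cell $g(x)$ has a justification $J$ under a row $\tau$, and $(g'(y),\tau(y))\in L$ for all $g'(y)\in J$, then $(g(x),\tau(x))\in L$. Delete a row $\tau$ if some pair $(g(x),\tau(x))$ is outside $L$.
\end{enumerate}
This takes polynomial time and ends in a well-founded table. No row of a well-founded subtable is ever deleted; for the third step, this follows by induction on $\rk$. So the result is the largest well-founded subtable. By Proposition~\ref{prop:unf}, the restrictions of one equilibrium model form a well-founded table, which proves the second claim.

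For the last claim, let $T'=\wf(T)$ and let $h$ be an $m$-ary stable polymorphism that preserves $T$. We define the \emph{power program} $P^m(T')$. Its objects are the pairs $(x,\V{a})$ with $\V{a}\in A_x^m$. For each block $B$ and all $\tau_1,\dots,\tau_m\in T'_B$, it has the copy of $B$ in which each object $x$ is replaced by $(x,(\tau_1(x),\dots,\tau_m(x)))$. (If $T'$ has no rows, there is nothing to prove.)

Each projection $\pi_j:(x,\V{a})\mapsto a_j$ is an equilibrium model of $P^m(T')$. It is a classical model by Definition~\ref{def:wf}(i). Give the copy at $(x,\V{a})$ of a cell $p$ of $x$ the number $\rk(p,a_j)$. Choose $B$ and $\tau_j$ for $(p,a_j)$ by (iii), and for $i\ne j$ choose $\tau_i\in T'_B$ with $\tau_i(x)=a_i$ by (ii). The corresponding copy of $B$ gives a justification with smaller numbers.

Hence $s=h(\pi_1,\dots,\pi_m)$ is an equilibrium model of $P^m(T')$. Define the table
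\[
T''_B=\{h(\tau_1,\dots,\tau_m)\mid\tau_1,\dots,\tau_m\in T'_B\}.
\]
Its rows are the restrictions of $s$ to the copies of $B$, so $T''$ satisfies (i). It satisfies (ii), with the sets $h(A_x^m)$. For (iii), number the cells of $P^m(T')$ for $s$ as in Proposition~\ref{prop:unf}, and rank $(p,a)$ by the least number of a copy of $p$ at an object $(x,\V{a})$ with $h(\V{a})=a$. The justification of that copy has smaller ranks. Thus $T''$ is a well-founded subtable of $T$, and so it is contained in $T'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:glue}]
For $\V{c}\in\C$, let $P_{\V{c}}$ be the copy of $P$ in which each object $x$ is replaced by $(x,\V{c}(x))$. Different copies may share objects. Let $\hat U$ be the set of all copies of cells in $U$. Let $Q$ be the union of the programs $P_{\V{c}}$, together with a choice block for each cell outside $\hat U$. The projections $\pi_j:(x,\V{a})\mapsto a_j$ are classical models of $Q$, because $\pi_j$ acts as $c_j$ on $P_{\V{c}}$.

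The state $h(\pi_1,\dots,\pi_m)$ acts as $h(\V{c})$ on $P_{\V{c}}$. Every rule with its head in $\hat U$ belongs to some $P_{\V{c}}$, so $\hat U$ is unfounded under this state, which is therefore not an equilibrium model. As $h$ is a stable polymorphism, some $\pi_j$ is not an equilibrium model either. Let $Z$ be a nonempty unfounded set under $\pi_j$. Cells outside $\hat U$ have the empty justification, so $Z\subseteq\hat U$. Define $Z(\V{c})$ as the set of cells of $P$ whose copy in $P_{\V{c}}$ belongs to $Z$. These sets are not all empty. They satisfy (a) because $P_{\V{c}}\subseteq Q$, and (b) because $\V{c}(x)=\V{c}'(x)$ means that the two programs share their copy of $x$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stat}]
For a distribution $\nu$ on $S$, let $w(\nu)$ be the mean of $w$. Let $\Phi(\nu)$ be the distribution of $f(s_1,\dots,s_n)$ for independent $f\sim\omega$ and $s_i\sim\nu$. The map $\Phi$ is continuous and $w(\Phi(\nu))\le w(\nu)$. Choose a distribution $\mu$ with full support such that $w(\mu)$ is smaller than every non-minimal value of $w$. By Brouwer's theorem, for $0<\varepsilon<1$ there is a distribution $\rho_\varepsilon$ with
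\begin{equation}\label{f:fix}
\rho_\varepsilon=(1-\varepsilon)\Phi(\rho_\varepsilon)+\varepsilon\mu .
\end{equation}
It has full support and satisfies $w(\rho_\varepsilon)\le w(\mu)$. Let $\rho$ be the limit of $\rho_\varepsilon$ along some sequence $\varepsilon\to0$. Then $\Phi(\rho)=\rho$ and $w(\rho)\le w(\mu)$, which gives (a) and (b). By (a), $S_0$ is closed under the operations in the support of $\omega$. Let $O=S\setminus S_0$. If $O$ is empty, (c) holds with the identity, so assume that it is not.

\emph{An upper bound.} For $o,o'\in O$, define
\[
M_\nu(o,o')=n\sum_f\omega(f)\sum_{\substack{s_2,\dots,s_n\in S_0\\ f(o',s_2,\dots,s_n)=o}}\nu(s_2)\cdots\nu(s_n).
\]
Since the operations are cyclic, the inner sum does not change if $o'$ is placed in another position. Counting only the tuples with exactly one entry in $O$, we obtain from~\eqref{f:fix} that
\[
\rho_\varepsilon(o)\ \ge\ (1-\varepsilon)\sum_{o'\in O}M_{\rho_\varepsilon}(o,o')\,\rho_\varepsilon(o')\qquad(o\in O).
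\]
As $\rho_\varepsilon$ is strictly positive, the nonnegative matrix $M_{\rho_\varepsilon}$ has spectral radius at most $1/(1-\varepsilon)$. By continuity, $M_\rho$ has spectral radius at most $1$.

By a \emph{tree} of depth $d\ge0$ we mean a complete $n$-ary tree with an operation from the support of $\omega$ at each inner node and a member of $S_0$ at each leaf. Its value is computed from the leaves upwards. For $Y\subseteq O$, a leaf is \emph{$Y$-sensitive} if replacing its label by some member of $S$ puts the value of the tree in $Y$. In a \emph{random} tree, all labels are drawn independently from $\omega$ and $\rho$. By (a), the value of each subtree has distribution $\rho$.

Since $S_0$ is closed, a change at one leaf can move the root into $O$ only if all nodes on the path between them get values in $O$. The subtrees hanging from that path are independent. So, in a random tree of depth $d$, putting $o'$ at a given leaf yields the value $o$ with probability $n^{-d}M_\rho^d(o,o')$. The expected number $N_d$ of $O$-sensitive leaves is thus at most the sum of the entries of $M_\rho^d$, and therefore
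\begin{equation}\label{f:growth}
\limsup_{d\to\infty}N_d^{1/d}\le1 .
\end{equation}

\emph{A lower bound if (c) fails.} Call a pair $(r,Y)$, with $r\in S_0$ and $Y\subseteq O$, \emph{persistent} if every tree with value $r$ has a $Y$-sensitive leaf. If (c) fails for $s$, then $(s,O)$ is persistent.

Let $(r,Y)$ be persistent, and let $r=f(r_1,\dots,r_n)$ with $f$ in the support of $\omega$ and $r_i\in S_0$. Put
\[
Y_i=\{o\in S\mid f(r_1,\dots,r_{i-1},o,r_{i+1},\dots,r_n)\in Y\}\subseteq O .
\]
We claim that some $(r_i,Y_i)$ is persistent. Otherwise, take for each $i$ a tree with value $r_i$ and no $Y_i$-sensitive leaf. We may assume that these trees have the same depth. Indeed, replacing each leaf by a node with $n$ copies of that leaf keeps the value, by idempotence, and creates no sensitive leaf. Joining the trees under $f$ gives a tree with value $r$ and no $Y$-sensitive leaf, a contradiction. Moreover, when $r_1=\dots=r_n=r$, the sets $Y_i$ coincide because $f$ is cyclic, so all $n$ pairs are persistent.

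Let $m_d$ be the minimum, over persistent pairs $(r,Y)$, of the expected number of $Y$-sensitive leaves in a random tree of depth $d$ conditioned on having value $r$. Then $m_0=1$. In a tree of depth $d+1$, condition further on the operation at the root and the values of its children. The $Y$-sensitive leaves in the $i$th subtree are its $Y_i$-sensitive leaves. At least one subtree contributes $m_d$ or more in expectation. All $n\ge2$ subtrees do so when all children have value $r$, which has conditional probability $\rho(r)^{n-1}$. Hence $m_{d+1}\ge(1+\delta)m_d$, where $\delta=\min_{r\in S_0}\rho(r)^{n-1}>0$. This gives $N_d\ge\rho(s)(1+\delta)^d$, contradicting~\eqref{f:growth}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:complete}]
For (a), take $\rho$ and $S_0$ from Lemma~\ref{lem:stat}. For (b), take $S_0=S$. In both cases it suffices to show that every member of $S_0$ is an equilibrium model. All of them are classical models, because $S$ is well-founded.

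Suppose that the claim fails. Let $U$ have least size among the nonempty sets that are unfounded under some member of $S_0$, and put
\[
N=\{s\in S_0\mid U\text{ is unfounded under }s\}\ne\emptyset .
\]
By the choice of $U$:
\begin{equation}\label{f:min}
\text{if $s\in S_0$ and $Z\subseteq U$ is unfounded under $s$, then $Z=\emptyset$ or $Z=U$.}
\end{equation}
Let $V$ be the set of objects that have a cell in $U$. Two states $s,s'$ are \emph{adjacent} if $s(x)=s'(x)$ for some $x\in V$. Two columns are adjacent if $\V{c}(x)=\V{c}'(x)$ for some $x\in V$. Any operation maps adjacent columns to adjacent states. Connectedness will always refer to adjacency.

\medskip\noindent\emph{Step 1. Let $h$ be an $m$-ary stable polymorphism and let $\C\subseteq S_0^m$ be nonempty and connected, with $h(\V{c})\in N$ for all $\V{c}\in\C$. Then there is an index $j$ such that $c_j\in N$ for all $\V{c}\in\C$.}

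Take $j$ and the sets $Z(\V{c})$ from Lemma~\ref{lem:glue}. By~\eqref{f:min}, each of them is $\emptyset$ or $U$. By Lemma~\ref{lem:glue}(b), adjacent columns have the same set. The sets are not all empty, so they all equal $U$.

\medskip\noindent\emph{Step 2. There is a nonempty $K\subseteq N$ that contains every member of $S_0$ adjacent to a member of $K$.}

In case (b) we take $K=N$. Let $s\in N$ and let $s'\in S_0$ be adjacent to $s$. The columns $(s,s',s')$ and $(s',s',s)$ are adjacent, and the Mal'tsev operation maps both to $s$. Each position holds $s'$ in one of them, so $s'\in N$ by Step~1.

In case (a) we work with real functions on $S_0$, with the inner product given by $\rho$. For $x\in V$, let $E_x$ be the conditional expectation given $s(x)$. It is an orthogonal projection. Let
\[
\lambda=\max\Big\{\sum_{x\in V}\|E_x\varphi\|^2\ \Big|\ \|\varphi\|=1\text{ and $\varphi$ vanishes outside $N$}\Big\}.
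\]
Choose $\varphi$ attaining the maximum. Replacing $\varphi$ by $|\varphi|$, we may assume $\varphi\ge0$. Let $K$ be its support. As $\varphi$ maximises a quadratic form, $\sum_xE_x\varphi$ and $\lambda\varphi$ agree on $N$. The first function is positive at any state adjacent to a member of $K$, so any such state that lies in $N$ lies in $K$. It remains to show that all these states lie in $N$.

Give $S_0^n$ the product measure $\rho^n$. Let $E^j_x$ be $E_x$ acting on position $j$, and let $\bar E_x=E^1_x\cdots E^n_x$, the conditional expectation given $\V{c}(x)$. For $f$ in the support of $\omega$, put $\psi_f(\V{c})=\varphi(f(\V{c}))$. By Lemma~\ref{lem:stat}(a), we have $\sum_f\omega(f)\|\psi_f\|^2=1$. The pair $(f,\V{c}(x))$ determines the profile of $x$ in $f(\V{c})$, and conditioning on more information does not decrease the norm of a conditional expectation. Therefore
\begin{equation}\label{f:lower}
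\sum_f\omega(f)\sum_{x\in V}\|\bar E_x\psi_f\|^2\ \ge\ \sum_{x\in V}\|E_x\varphi\|^2\ =\ \lambda\sum_f\omega(f)\|\psi_f\|^2 .
\end{equation}

Now let $\C$ be a connected component of the support of some $\psi_f$, and let $\psi$ agree with $\psi_f$ on $\C$ and vanish elsewhere. By Step~1, there is an index $j$ with $c_j\in N$ throughout $\C$. For any such $j$,
\begin{equation}\label{f:upper}
\sum_{x\in V}\|\bar E_x\psi\|^2\ \le\ \sum_{x\in V}\|E^j_x\psi\|^2\ \le\ \lambda\|\psi\|^2 .
\end{equation}
The first inequality holds because $\bar E_x=\bar E_xE^j_x$. The second follows from the definition of $\lambda$, by fixing the positions other than $j$ and averaging over them.

For fixed $f$ and $x$, the functions $\bar E_x\psi$ of different components have disjoint supports, since columns that agree at $x$ are adjacent. So adding up~\eqref{f:upper} over the components, and averaging over $f$, gives the reverse of~\eqref{f:lower}. It follows that~\eqref{f:upper} always holds with equality. In particular $\|\bar E_xE^j_x\psi\|=\|E^j_x\psi\|$ for each $x\in V$. As $\bar E_x$ is an orthogonal projection, this means that
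\begin{equation}\label{f:eq}
\bar E_x\psi=E^j_x\psi .
\end{equation}

Let $s\in K$ and $s'\in S_0$ agree at some $x\in V$, and fix $f$ in the support of $\omega$. By idempotence, $(s,\dots,s)$ is in the support of $\psi_f$. Let $\C$ be its component and $\psi$ the corresponding function. A cyclic shift of the positions preserves $\psi_f$ and adjacency, and fixes $(s,\dots,s)$, so it maps $\C$ to itself. Step~1 then gives $\C\subseteq N^n$, and we may use~\eqref{f:eq} with $j=1$. The function $\bar E_x\psi$ is positive at $(s,s',s,\dots,s)$, because this column agrees with $(s,\dots,s)$ at $x$. So $E^1_x\psi$ is positive there too. Hence $\C$ contains a column with $s'$ in the second position, and $s'\in N$.

\medskip\noindent\emph{Step 3. The contradiction.}

Choose $s\in K$. There are a stable polymorphism $h$, of some arity $m$, and a column $\V{c}\in S_0^m$ such that $h(\V{c})=s$ and $h(\V{c}[i/s'])\in S_0$ for all $i\le m$ and $s'\in S$. In case (a) this is Lemma~\ref{lem:stat}(c), and in case (b) we take the identity. Let $C_i$ be the connected component of $c_i$ in the whole of $S$, and put
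\[
\C_i=\{\V{c}[i/s']\mid s'\in C_i\},\qquad \C=\C_1\cup\dots\cup\C_m .
\]
Each $\C_i$ is connected and contains $\V{c}$. Its image under $h$ is a connected subset of $S_0$ that contains $s$, so by Step~2 it lies in $K\subseteq N$. We can therefore apply Lemma~\ref{lem:glue} to $\C$, obtaining an index $j$ and sets $Z(\cdot)$. We show that all these sets are empty.

First consider $\C_j$. Suppose that $p\in Z(\V{c}[j/s'])$ for some $s'\in C_j$ and some cell $p$ of an object $x$, and choose them with $\rk(p,s'(x))$ least. Since $S$ is well-founded, there are $s''\in S$ with $s''(x)=s'(x)$ and a justification $J$ of $p$ under $s''$ such that
\[
\rk(g(y),s''(y))<\rk(p,s'(x))\quad\text{for all }g(y)\in J .
\]
As $x\in V$, we have $s''\in C_j$. By Lemma~\ref{lem:glue}(b), $p\in Z(\V{c}[j/s''])$. This set is unfounded under $s''$, so it contains a member of $J$. That contradicts the choice of $p$ and $s'$. Hence all columns in $\C_j$ have the empty set, and in particular $Z(\V{c})=\emptyset$.

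Now let $i\ne j$. Every column in $\C_i$ has the state $c_j\in S_0$ in position $j$, so its set is $\emptyset$ or $U$ by~\eqref{f:min}. Adjacent columns in $\C_i$ then have the same set. Since $\C_i$ is connected and contains $\V{c}$, all these sets are empty. This contradicts Lemma~\ref{lem:glue}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exist}]
The problem is in NP by Proposition~\ref{prop:unf}. By Lemma~\ref{lem:finite}, $\Gamma$ has a cyclic stable polymorphism of arity $\ell$ iff $\Delta_\ell$ has a cyclic polymorphism of that arity. This is decidable, since $\Delta_\ell$ is computable. If there is no such operation, the problem is NP-hard by Fact~\ref{fact:csp} and Lemma~\ref{lem:hard}.

Otherwise, let $f_0$ be one. Choose a unary stable polymorphism $e$ whose range $A'$ has least size. Then $e$ permutes $A'$, and after replacing $e$ by a power we may assume that it is the identity on $A'$. The map $\gamma(a)=e(f_0(a,\dots,a))$ also permutes $A'$, as otherwise $\gamma\circ e$ would have a smaller range. Choose $r\ge1$ such that $\gamma^r$ is the identity on $A'$. Then $f=\gamma^{r-1}\circ e\circ f_0$ is a cyclic stable polymorphism that takes its values in $A'$ and is idempotent on $A'$.

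Let $T$ be any table that uses only profiles in $A'$ and is preserved by $f$. We can compute $T^*$ in polynomial time. If $T^*$ has no rows, then $\Sol(T)$ contains no equilibrium model. Otherwise $\Sol(T^*)$ is nonempty and contains one, by Theorem~\ref{th:complete}(a).

Apply this test to the table of all rows over $A'$. It decides consistency, because $e$ maps every equilibrium model to one with profiles in $A'$. To find a model, fix the profiles of the objects one after another, each time keeping a profile for which the test succeeds. The restricted tables are preserved by $f$, by idempotence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:opt}]
By Lemma~\ref{lem:hard}, $\VCSP(\Delta_\ell,W)$ reduces to our problem. So either our problem is NP-hard, or Fact~\ref{fact:vcsp} provides $e$, $A'$ and a fractional polymorphism $\omega$ on $A'$. Assume the latter.

The map $e$ is in the support of a unary fractional polymorphism. By Lemma~\ref{lem:finite}, all maps in that support are stable polymorphisms. They send an optimal equilibrium model to equilibrium models whose mean cost is no greater, so each image is optimal. It is therefore enough to consider states with profiles in $A'$. Extend each $f$ in the support of $\omega$ to $A$ by $f(e(a_1),\dots,e(a_\ell))$. The extension is cyclic and preserves $\Delta_\ell$, so it is a stable polymorphism.

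Let $T$ be a table over $A'$ that is preserved by these operations, and compute $T^*$. If it has no rows, $\Sol(T)$ contains no equilibrium model. Otherwise, since $\omega$ improves the total cost, Theorem~\ref{th:complete}(a) shows that the least cost of an equilibrium model in $\Sol(T)$ equals the least cost in $\Sol(T^*)$. The relations $T^*_B$ belong to a fixed finite set of relations on $A'$ that are preserved by the support of $\omega$. By Fact~\ref{fact:vcsp}, this least cost is computable in polynomial time. Start with the table of all rows over $A'$ and fix the profiles one after another, keeping the least cost unchanged. This yields an optimal equilibrium model.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:count}]
The problem is in \#P by Proposition~\ref{prop:unf}. If $\Gamma$ has no Mal'tsev stable polymorphism, then $\Delta_3$ has no Mal'tsev polymorphism, and the problem is \#P-hard by Fact~\ref{fact:count} and Lemma~\ref{lem:hard}.

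Otherwise, let $k$ be the largest number of variables of a template in $\Gamma$. Let $\Delta'$ be the finite set of nonempty relations of arity at most $k$ that are preserved by all stable polymorphisms. Starting from the table with all rows, compute $T^*$ in polynomial time. By Lemma~\ref{lem:wf} and Theorem~\ref{th:complete}(b), its solutions are exactly the equilibrium models, and its nonempty relations belong to $\Delta'$. So our problem reduces to $\#\CSP(\Delta')$. Conversely, by Fact~\ref{fact:count}, the members of $\Delta'$ have primitive positive definitions from finitely many relations $R_P$. By the same fact and Lemma~\ref{lem:hard}, $\#\CSP(\Delta')$ reduces to our problem. The dichotomy for $\#\CSP(\Delta')$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
Choice blocks were used only in Lemmas~\ref{lem:hard} and~\ref{lem:glue}. In the first, omit the objects $v$ and link by $\Eq$ any two objects that stand for the same variable. This preserves satisfiability. It also preserves the number of solutions, except for a factor $|A|$ for each variable that occurs in no atom.

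In the second, each object now has a single cell. Let $T$ be the table of restrictions of $S$. Instead of choice blocks, add to $Q$ the power program $P^m(T)$ from the proof of Lemma~\ref{lem:wf}, after giving fresh names to its objects $(x,\V{a})$ for which the cell of $x$ is in $U$. No rule with its head in $\hat U$ is added. Every cell outside $\hat U$ belongs to the power program, of which each $\pi_j$ is an equilibrium model. Hence every set that is unfounded under $\pi_j$ in $Q$ is still contained in $\hat U$, and the rest of the proof is unchanged.
\end{proof}

\end{document}
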